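# Second-Price Verification: A Short Proof of the Multi-Draft Block Acceptance Formula

Claude

*Autonomous unpublished manuscript*

## Abstract

Speculative decoding with several drafts must choose both a draft and a prefix of it to keep. The main theorem of Lin et al. (2026) gives a closed formula for the expected number of tokens accepted from $K$ i.i.d. drafts. As printed, that theorem is false: on a two-token example, neither their algorithm nor any coupling in their class attains the formula. We show that the formula holds once the acceptance rule is replaced by a simpler one, and that its proof then takes one probability integral transform and one integral. The rule gives each draft a nondecreasing sequence of scores, selects the draft with the lowest initial score, and keeps the prefix whose scores do not exceed the runner-up's initial score. The result covers all models, draft counts and draft lengths, and the target distribution is preserved. The inputs, order of cost, residual distribution and distribution modification are those of Lin et al. We also correct the accompanying optimality statement.

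## 1. Introduction

Speculative decoding (SD) lets a small model with law $p$ guess tokens that a large model with law $q$ then checks in parallel (Leviathan et al., 2023; Chen et al., 2023). More tokens can be accepted by using several drafts, as in **SpecTr** (Sun et al., 2023), or by judging a draft as a whole, as in **greedy block verification (GBV)** (Sun et al., 2025).

Lin et al. (2026) combine these ideas in **SpecTr-GBV**. Their main result, Theorem 5.3, asserts that $K$ i.i.d. drafts of length $L$ yield the expected acceptance length

$$
\mathrm{Bound}(K)=\sum_{i=1}^{L}\sum_{u\in\Omega^i}q(u)\left[1-\left(1-\min\left\{\frac{p(u)}{q(u)},1\right\}\right)^{K}\right], \tag{1}
$$

where $\Omega$ is the vocabulary. It also identifies (1) with the optimum over conditionally independent couplings.

Their proof calibrates an acceptance probability for each sub-block. It overlooks competition between drafts: a block may go untested because another was accepted first. Section 6 shows that both assertions fail for $K=2$ and $L=1$, so the theorem cannot be proved word for word.

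The question that remains is this: **does a distribution-preserving verifier with the same inputs attain (1), and is there a simple reason for the formula?** We answer yes to both. Our starting point is the identity

$$
1-(1-r)^K=K\int_0^r(1-s)^{K-1}\,ds,
$$

whose integrand is the chance that a score $s$ beats $K-1$ independent uniform scores. It suffices to construct such scores, and a one-line recursion along each draft does so.

This paper makes three contributions:

- We give a verifier, **second-price verification**, in which one threshold replaces the calibrated acceptance probabilities and the record of rejected blocks.
- We prove from first principles that it attains (1) exactly and preserves the target distribution, with no restriction on $p$, $q$, $K$ or $L$.
- We give counterexamples to the printed statements and conditions under which (1) is an upper bound. We also show that (1) is at least $1-1/e$ times the optimum over all couplings.

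## 2. Related Work

For one draft, (1) is the acceptance length of GBV (Sun et al., 2025). It is also the value of a maximal agreement coupling (Völlering, 2016).

For several drafts and one position, Sun et al. (2023) introduced the transport formulation and a $1-1/e$ approximation. Khisti et al. (2025) split verification into a selection step and a single-draft step. Chen et al. (2026) optimize sequential verification by a backward recursion over the drafts. Sums of the form $\sum\min\{p,sq\}$, which drive our recursion over positions, occur in that work and in SpecTr. Selection by smallest random score is familiar from exponential races (Li and Anantharam, 2021; Kobus and Gündüz, 2025; Rowan et al., 2025). Letting the runner-up set the threshold is the auction rule of Vickrey (1961).

For several whole drafts, Weng et al. (2025; 2026) verify a draft tree. Closest to our rule is that of Thomas et al. (2026), who rank the drafts lexicographically and block-verify the best one. These methods leave the target unchanged between iterations, a restriction that GBV, SpecTr-GBV and our method do not impose.

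Formula (1), the residual distribution and the distribution modification are due to Lin et al. (2026), building on GBV. So are the final induction of Appendix A and the argument for Lemma 5.1(a), both of which we write out in full. What we add is the score recursion and the resulting derivation of (1). We know of no earlier valid proof that a verifier attains (1) for general $K$.

## 3. Preliminaries

This section fixes notation and recalls the parts of SpecTr-GBV that we keep.

### 3.1. Speculative Decoding

Fix a context and a finite vocabulary $\Omega$. For a word $u$, let $p(u)$ and $q(u)$ be the probabilities that the draft and target continuations begin with $u$. Writing $uz$ for $u$ followed by a token $z$, we have

$$
p(\varnothing)=q(\varnothing)=1,\qquad \sum_z p(uz)=p(u),\qquad \sum_z q(uz)=q(u).
$$

A superscript $i$ denotes the prefix of length $i$. A verifier receives i.i.d. drafts $x_1^L,\dots,x_K^L\sim p$ and both models' next-token distributions along them. It returns a prefix $t^\tau$ of one draft and one further token $y$.

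### 3.2. SpecTr-GBV

Put $r(u)=\min\{p(u)/q(u),1\}$, with $r(u)=1$ when $q(u)=0$. Split $q(u)$ into an accepted mass and a residual mass:

$$
A(u)=q(u)\left[1-(1-r(u))^K\right],\qquad R(u)=q(u)(1-r(u))^K .
$$

Thus $\mathrm{Bound}(K)=\sum_{1\le |u|\le L}A(u)$. The residual distribution is

$$
p_{\rm res}(z\mid u)=\frac{R(uz)}{\sum_{z'}R(uz')}\qquad(|u|<L). \tag{2}
$$

If $|u|\ge L$ or the denominator vanishes, set $p_{\rm res}(z\mid u)=q(z\mid u)$.

The token $y$ is drawn from $p_{\rm res}(\cdot\mid t^\tau)$. The next iteration then uses the modified target

$$
q_{\rm new}(z\mid v)=p_{\rm res}(z\mid t^\tau y v). \tag{3}
$$

## 4. Methodology

We first specify the quantity to be computed and then describe the verifier.

### 4.1. Acceptance Length with i.i.d. Drafts

**Definition 4.1 (Acceptance and Matching Lengths).** The *acceptance length* of a verifier is the length $\tau$ of the draft prefix it returns. The *matching length* of the drafts and a target block $Y^L$ is

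$$
\lambda=\max\{i\in\{0,\dots,L\}: x_k^i=Y^i\text{ for some }k\}.
$$

Lin et al. use one symbol for both lengths. If $Y^L$ extends the accepted prefix, then $\tau\le\lambda$. They call a coupling of the i.i.d. drafts with $Y^L\sim q$ a *conditionally independent coupling* (CIC) if the drafts remain independent given $Y^L$.

### 4.2. Second-Price Verification

For $s\in[0,\infty)$ and $|u|<L$, define

$$
G_u(s)=\sum_z\min\{p(uz),\,s\,q(uz)\}.
$$

A draft $x^L$ receives scores $V_L,\dots,V_0$, computed backward from one fresh uniform variable $U$ on $(0,1)$:

$$
\boxed{\;V_L=\frac{U\,p(x^L)}{q(x^L)},\qquad V_i=\frac{G_{x^i}(V_{i+1})}{q(x^i)}.\;} \tag{4}
$$

The event $V_L\le s$ is the usual rejection-sampling test of $p$ against $sq$. The recursion gives each $V_i$ the same role for the prefix $x^i$ (Lemma A.1).

To allow zero target probabilities, we start the recursion at the last index $n\le L$ with $q(x^n)>0$. Let

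$$
m(u)=\sum_{z:\,q(uz)>0}p(uz)\quad(|u|<L),\qquad m(u)=0\quad(|u|=L).
$$

Draw $q(x^n)V_n$ uniformly from $(m(x^n),p(x^n))$, apply the recursion for $i<n$, and set $V_i=\infty$ for $i>n$. For $n=L$ this is exactly (4). For $n<L$ the interval has length at least $p(x^{n+1})>0$.

Since $G_u(s)\le s\,q(u)$, the scores always satisfy

$$
V_0\le V_1\le\dots\le V_L. \tag{5}
$$

> **Algorithm 1: Second-Price Verification**
>
> 1. Independently for each draft $k$, compute the scores $V_{k,0},\dots,V_{k,L}$.
> 2. Select $f=\arg\min_k V_{k,0}$, and put $M=\min\big(\{1\}\cup\{V_{k,0}:k\ne f\}\big)$.
> 3. Set $\tau=\max\{i:V_{f,i}\le M\}$ and $t^\tau=x_f^\tau$.
> 4. Return $t^\tau$ and $y\sim p_{\rm res}(\cdot\mid t^\tau)$.

By Lemma A.1, the initial scores are independent uniforms on $(0,1)$. Hence there are almost surely no ties, and $\tau$ is well defined. Each $G_{x^i}$ uses only distributions along the draft, so the cost is $O(|\Omega|)$ per sub-block, as in SpecTr-GBV.

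**Theorem 4.2 (Distribution Preservation).** *Let $Y$ consist of the output $(t^\tau,y)$ of Algorithm 1 followed by a continuation drawn from $q_{\rm new}$. Then $Y\sim q$. Iterating Algorithm 1 with the update (3) also generates a sequence with law $q$.*

Appendix A contains the proof.

## 5. Theoretical Analysis

We first describe the sense in which (1) is an upper bound, and then state that Algorithm 1 attains it. As in Lin et al., the statements concern one iteration, and $q$ is the target of that iteration.

**Lemma 5.1 (Upper Bound).** *Let each draft have law $p$ and let $Y^L\sim q$. Then $\mathbb E[\lambda]\le\mathrm{Bound}(K)$ under either of these conditions:*

*(a) for every $i$, the prefixes $x_1^i,\dots,x_K^i$ are independent given $Y^i$;*

*(b) the drafts are independent and identically distributed given $Y^L$.*

Lin et al. state this bound for every CIC, but their calculation uses (a). Section 6.2 shows that the CIC condition alone is insufficient.

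**Remark 5.2.** The value (1) can also be compared with unrestricted couplings.

- **One draft:** For $K=1$, condition (a) always holds, so no coupling exceeds $\mathrm{Bound}(1)$.
- **Any number of drafts:** Every coupling of the drafts with $Y^L\sim q$ satisfies
$$
\mathrm{Bound}(K)\ge\left[1-(1-1/K)^K\right]\mathbb E[\lambda]\ge(1-1/e)\,\mathbb E[\lambda].
$$

**Theorem 5.3 (Acceptance Length).** *For all $p$, $q$ and $K,L\ge1$, Algorithm 1 satisfies*

$$
\mathbb E[\tau]=\mathrm{Bound}(K).
$$

*In particular, its expected acceptance length is at least the expected matching length of every coupling in Lemma 5.1.*

These three statements are proved in Appendix B.

## 6. Counterexamples

The following exact computations show why the printed theorem has to be amended. Take $K=2$, $L=1$ and $\Omega=\{a,b\}$, with

$$
p(a)=p(b)=\tfrac12,\qquad q(a)=\tfrac34,\qquad q(b)=\tfrac14 .
$$

Then $A(a)=2/3$, $A(b)=1/4$ and $\mathrm{Bound}(2)=11/12$. The residual token is always $a$.

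### 6.1. The Printed Algorithm

For $L=1$, the algorithm of Lin et al. scans the drafts in order and skips any token already rejected. It accepts $z$ with probability $h(z)=A(z)/[1-(1-p(z))^K]$ and stops at the first acceptance. Here $h(a)=8/9$ and $h(b)=1/3$, which gives:

| Drafts | Accept $a$ | Accept $b$ | Accept neither |
|---|---|---|---|
| $a,a$ | $8/9$ | $0$ | $1/9$ |
| $a,b$ | $8/9$ | $1/27$ | $2/27$ |
| $b,a$ | $16/27$ | $1/3$ | $2/27$ |
| $b,b$ | $0$ | $1/3$ | $2/3$ |
| Average | $64/108$ | $19/108$ | $25/108$ |

Thus $\mathbb E[\tau]=83/108$. The first output token misses both drafts only when $b,b$ is rejected, so $\mathbb E[\lambda]=5/6$. Both values are below $11/12$. Moreover, that token is $b$ with probability $19/108\ne1/4$, so their distribution preservation theorem fails too.

The error is in the base case of their Lemma A.1. It takes $h(z)$ to be the probability of accepting $z$ given that $z$ is drafted. In fact $h(z)$ is that probability given that $z$ is tested.

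### 6.2. The Printed Coupling Class

**The CIC optimum can be below (1).** In the same example, every CIC satisfies condition (a). Equality in Lemma 5.1 would force $P(x_k^1=a\mid Y^1=a)=2/3$ for both $k$. This would give

$$
\tfrac14=P(x_1^1=x_2^1=a)\ge\tfrac34\cdot\tfrac49=\tfrac13,
$$

a contradiction.

**The CIC optimum can be above (1).** Take $L=2$, enlarge the vocabulary, and append a fixed token $c$ to both drafts. Let $Y$ begin with $a$ if some draft does, and with $b$ otherwise. Let its second token be one of four new symbols, recording the ordered pair of drafts. Take $q$ to be the law of $Y^2$.

The drafts are functions of $Y^2$, so this is a CIC, and $\lambda=1$ always. In (1), words of length one contribute $11/12$ as before, and words of length two contribute $0$.

Hence no choice of algorithm makes the identification of (1) with the CIC optimum valid.

## 7. Conclusions

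The acceptance formula of Lin et al. is attained in full generality by a distribution-preserving verifier. Its summands have a direct meaning: they are the probabilities that a prefix is drafted with a score that beats the initial scores of all other drafts. The printed acceptance rule and the claim of exact optimality over CICs cannot be kept. Our results are theoretical, and we have not measured decoding speed.

## References

- Chen, C., Borgeaud, S., Irving, G., Lespiau, J.-B., Sifre, L., and Jumper, J. Accelerating large language model decoding with speculative sampling. arXiv:2302.01318, 2023.
- Chen, Z.-K., Ding, M.-H., Guo, W.-H., Zhan, D.-C., and Ye, H.-J. QuotaAccept: Exact and optimal sequential verification for multi-candidate speculative decoding. arXiv:2612.31275, 2026.
- Khisti, A., Ebrahimi, M. R., Dbouk, H., Behboodi, A., Memisevic, R., and Louizos, C. Multi-draft speculative sampling: Canonical decomposition and theoretical limits. ICLR, 2025. arXiv:2410.18234.
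- Kobus, S. and Gündüz, D. Speculative sampling via exponential races. arXiv:2504.15475, 2025.
- Leviathan, Y., Kalman, M., and Matias, Y. Fast inference from transformers via speculative decoding. ICML, 2023.
- Li, C. T. and Anantharam, V. A unified framework for one-shot achievability via the Poisson matching lemma. *IEEE Transactions on Information Theory*, 2021.
- Lin, Y., Sheng, J., Cai, Q., and Zhou, F. SpecTr-GBV: Multi-draft block verification accelerating speculative decoding. arXiv:2604.25925, April 2026.
- Rowan, J., Phan, B., and Khisti, A. List-level distribution coupling with applications to speculative decoding and lossy compression. arXiv:2506.05632, 2025.
- Sun, Z., Suresh, A. T., Ro, J. H., Beirami, A., Jain, H., and Yu, F. SpecTr: Fast speculative decoding via optimal transport. NeurIPS, 2023.
- Sun, Z., Mendlovic, U., Leviathan, Y., Aharoni, A., Ro, J. H., Beirami, A., and Suresh, A. T. Block verification accelerates speculative decoding. ICLR, 2025. arXiv:2403.10444.
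- Thomas, R., Hidary, D., and Pal, A. Greedy multi-path block verification for faster decoding in speculative sampling. arXiv:2602.16961, 2026.
- Vickrey, W. Counterspeculation, auctions, and competitive sealed tenders. *Journal of Finance*, 16(1):8–37, 1961.
- Völlering, F. On maximal agreement couplings. arXiv:1608.01511, 2016.
- Weng, Y., et al. Traversal verification for speculative tree decoding. NeurIPS, 2025.
- Weng, Y., Hu, Q., and Yairi, T. UniVer: A unified perspective for multi-step and multi-draft speculative decoding. arXiv:2605.04543, 2026.

## Appendix A. Proof of Theorem 4.2

We first find the law of the scores of one draft. The only tool is the probability integral transform: if $Z$ has a continuous distribution function $F$, then $F(Z)$ is uniform on $(0,1)$.

**Lemma A.1 (Law of the Scores).** *For $0\le i\le L$, $u\in\Omega^i$ and $s\in[0,\infty)$,*

$$
P(x^i=u,\ V_i\le s)=\min\{p(u),\,s\,q(u)\}.
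$$

*In particular, $V_0$ is uniform on $(0,1)$.*

*Proof.* If $q(u)=0$, both sides vanish. Otherwise the claim says that, on the event $\{x^i=u\}$, the variable $q(u)V_i$ has density $1$ on $(0,p(u))$. We induct downward on $i$ and split this event in two.

The part with $n=i$ has probability $p(u)-m(u)$. By construction it contributes density $1$ on $(m(u),p(u))$. This settles $i=L$, where $m(u)=0$.

The part with $n>i$ has probability $m(u)$, which we may assume positive. Summing the induction hypothesis over the next token gives

$$
P(x^i=u,\ V_{i+1}\le s)=G_u(s).
$$

Since $V_{i+1}$ is finite exactly when $n>i$, its conditional distribution function on this part is the continuous function $G_u/m(u)$. Hence $q(u)V_i=G_u(V_{i+1})$ is conditionally uniform on $(0,m(u))$, and contributes density $1$ there. ∎

**Lemma A.2 (Probability of Accepting a Prefix).** *For $1\le i\le L$ and $u\in\Omega^i$,*

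$$
P(\tau\ge i,\ t^i=u)=A(u).
$$

*Proof.* Let $M_k=\min(\{1\}\cup\{V_{j,0}:j\ne k\})$. By (5), the inequality $V_{k,i}\le M_k$ already forces draft $k$ to be the selected one. Up to a null set of ties, the event in the lemma is therefore the disjoint union over $k$ of

$$
\{x_k^i=u,\ V_{k,i}\le M_k\}.
$$

The threshold $M_k\le1$ is independent of draft $k$ and its scores, and $P(M_k\ge s)=(1-s)^{K-1}$ for $0\le s<1$. By Lemma A.1, the union has probability

$$
K\int_0^{r(u)}q(u)(1-s)^{K-1}\,ds=q(u)\left[1-(1-r(u))^K\right].\qquad ∎
$$

*Proof of Theorem 4.2.* We show by induction that $P(Y^i=u)=q(u)$ for all $u\in\Omega^i$. This is clear for $i=0$. If it holds for some $i<L$, Lemma A.2 gives

$$
P(Y^i=u,\ \tau\le i)=q(u)-\sum_zA(uz)=\sum_zR(uz).
$$

On this event the next token is drawn from (2). Consequently

$$
P(Y^{i+1}=uz)=A(uz)+R(uz)=q(uz).
$$

This includes the case $\sum_zR(uz)=0$, where the event is null and every $R(uz)$ vanishes. Tokens after position $L$ are drawn from the conditional distributions of $q$, so $Y\sim q$.

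For repeated decoding, condition on the past and apply this result to the current target. It shows that inserting one more iteration before sampling the continuation leaves the law unchanged. By induction, $j$ iterations followed by a continuation from the current target have law $q$. The first $j$ tokens are final by then, and $j$ is arbitrary. ∎

## Appendix B. Proof of Theorem 5.3

*Proof of Lemma 5.1.* Fix $u\in\Omega^i$ with $q(u)>0$. For each $k$, the marginals give

$$
P(x_k^i\ne u\mid Y^i=u)\ge1-r(u).
$$

Under (a), multiplying these inequalities gives $P(\lambda<i\mid Y^i=u)\ge(1-r(u))^K$. Under (b), Jensen's inequality gives the same bound:

$$
P(\lambda<i\mid Y^i=u)=\mathbb E\big[P(x_1^i\ne u\mid Y^L)^K\,\big|\,Y^i=u\big]\ge(1-r(u))^K .
$$

Thus $P(\lambda\ge i,\ Y^i=u)\le A(u)$. Summing over $i$ and $u$ proves the lemma. ∎

*Proof of Remark 5.2.* The first item is immediate. For the second, a union bound shows that every coupling has

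$$
P(\lambda\ge i,\ Y^i=u)\le\min\{q(u),Kp(u)\}=q(u)\min\{1,Kr(u)\}.
$$

The function $\varphi(r)=1-(1-r)^K$ is increasing and concave on $[0,1]$, with $\varphi(0)=0$. Hence $\varphi(r)\ge\varphi(1/K)\min\{1,Kr\}$. Sum over $i$ and $u$, and use $\varphi(1/K)\ge1-1/e$. ∎

*Proof of Theorem 5.3.* By Lemma A.2,

$$
\mathbb E[\tau]=\sum_{i=1}^L\sum_{u\in\Omega^i}P(\tau\ge i,\ t^i=u)=\sum_{i=1}^L\sum_{u\in\Omega^i}A(u)=\mathrm{Bound}(K).
$$

The comparison with other couplings follows from Lemma 5.1. ∎
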